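# MINIMAX EXPONENTS FOR MEDIAN REGRESSION WITH UNKNOWN REMOVABLE NOISE ON NON-EQUISPACED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y_k=f(x_k)+\epsilon_k$, $k=1,\dots,n$, where $f$ is Hölder of order $0<\alpha\le1$. The errors are i.i.d. with zero median, a density bounded below near zero, and a bounded moment of order $\gamma>0$. The design spacings lie between $1/(4n)$ and $4n^{-\delta}$. Local medians give the squared error $n^{-2\alpha/(2\alpha+1)}$, which is optimal against the worst noise. We determine how far this can be improved for the most favorable noises. We call a noise *removable* if someone who knows its law can recover the signal at all design points to within $n^{-\alpha}$, up to logarithms, in a sense made precise below. For an unknown removable noise and the worst design, the minimax mean squared error at the design points is $n^{-e}$ up to logarithms, where, for $\delta<1$,
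$$e=\min\Big\{2\alpha,\ \max\Big(\frac{2\alpha}{2\alpha+1},\ \theta,\ \frac23(\theta+\alpha\delta)\Big)\Big\},\qquad \theta=\frac{\gamma(1-\alpha)}{1+\gamma}.$$
For $\delta=1$, which includes the equispaced design, and $\alpha<1$, the exponent is $\min(2\alpha,1)$. Thus, if $1/2\le\alpha<1$ and $\gamma\le2\alpha$, an unknown removable noise permits a nearly parametric rate on the equispaced design. Yet for every $\delta<1$ there are designs on which no estimator improves on the exponent of local medians.

*Key words and phrases:* Adaptation to noise, heavy tails, median, minimax lower bound, non-equispaced design.

## 1. Introduction and Set-up

Let the data be
$$Y_k=f(x_k)+\epsilon_k,\qquad k=1,\dots,n,\tag{1.1}$$
where $0\le x_1<\dots<x_n\le1$ are deterministic and the $\epsilon_k$ are i.i.d. with zero median and unknown density $h$. Fix $0<\alpha\le1$, and let $\Sigma(L)$ be the set of functions with $|f|\le L$ and $|f(x)-f(y)|\le L|x-y|^\alpha$. We identify $f$ with the vector of values $f_k=f(x_k)$. Any vector satisfying these inequalities on the design extends to a member of $\Sigma(L)$. Write $\|f\|_n^2=n^{-1}\sum f_k^2$ and $\|f\|_\infty=\max|f_k|$.

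Brown, Cai, and Zhou (2008) showed that wavelet smoothing of bin medians attains the rate $n^{-2\alpha/(2\alpha+1)}$ on the equispaced design, without knowledge of $h$. Antoniadis, Gijbels, and Poggi (2009), hereafter AGP, extended the method to non-equispaced designs. They assume a noise moment of some order $\gamma>0$, and bins of diameter $O(n^{-\delta})$ with $\delta\ge3/4$. For Hölder classes their theory concerns $\alpha>1/2$.

This rate is optimal against the worst noise. However, the noise class of AGP requires regularity only near zero. It contains densities with narrow spikes elsewhere, and these can be far more informative than their median. One would like an estimator that profits from such features whenever they are present. We examine the extreme case. Put
$$\ell=\log n,\qquad s=n^{-\alpha},\qquad r=s\ell^2,\qquad \Lambda=\ell^{10/\alpha}.$$

**Definition 1.1.** A density $h$ is *removable* on the design $x$ if, for each $1\le L\le\Lambda$, there is an estimator $\Phi_{h,L}$, using only the odd-numbered observations, such that
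$$\sup_{f\in\Sigma(L)}\mathbb P_{f,h}\{\|\Phi_{h,L}-f\|_\infty>Lr\}\le 1/n .$$

Under the assumptions of Section 3, no noise permits an accuracy better than order $s$. The definition says nothing about the shape of $h$ or about how $\Phi_{h,L}$ works.

We find the minimax exponent when $h$ is removable but unknown, as a function of $\alpha$, $\gamma$ and the exponent $\delta$ of the largest spacing. For $\alpha<1$ and the equispaced design, nearly all the gain available to someone who knows $h$ can be obtained, down to the parametric rate. Unlike the optimality considered by AGP, this does not carry over to non-equispaced designs.

The obstruction is as follows. A noise component concentrated near a lattice lets anyone follow $f$ along a batch of close design points. Across a gap, the count of lattice periods is lost. Someone who knows $h$ can restore it from rare outliers, whose possible values form an irregular set. With $\gamma$ moments this set can carry about $n^{1-\theta}$ bits, and as many jumps of size $n^{-\alpha\delta}$ can go unnoticed if it is unknown. Their sum must be estimated by medians, which produces the term $\frac23(\theta+\alpha\delta)$. Our upper bound shows that no removable noise is worse than this one.

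Adaptation to an unknown regular noise goes back at least to Stone (1975); see Young, Shah, and Samworth (2026) for recent work in nonparametric regression. Faster rates under errors with an irregular endpoint were obtained by Hall and Van Keilegom (2009) and Jirak, Meister, and Reiß (2014). Baraud, Birgé, and Sart (2017) give Hellinger risk bounds for regression with the error density in a given model.

Closest in spirit are Compton and Valiant (2025). For a location parameter, they show that the known-noise rate is nearly attainable for mixtures of symmetric log-concave laws, but not for all symmetric unimodal laws. Their lower bound hides random fine structure in a smooth average, an idea that we also use. Wang and Gao (2026) and Compton and Schramm (2026) continue this line for location and linear models. To our knowledge, neither the exponents above nor their discontinuity in the design appear in earlier work.

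Section 2 describes the estimator and Section 3 states its properties. Section 4 constructs the least favorable examples. Proofs are in the Appendix.

## 2. The Proposed Procedure

Let $\mathcal N(x)$ be the set of densities that satisfy Assumption (A) of Section 3 and are removable on $x$. Put $N=n^{1-\theta}$ and $W=n^{\theta/\gamma}$, so that $W/s=nW^{-\gamma}=N$.

Let $q=\lceil10\ell\rceil$ and $a=s/(8(q+1))$. Let $\lambda$ be the density of a sum of $q+1$ independent uniform variables on $[-a,a]$. Draw $U_1,\dots,U_n$ independently from $\lambda$, and note that $|U_k|\le s/8$.

**Step 1: a list of candidates.** Let $\mathcal M$ be a maximal subset of $\mathcal N(x)$ whose members are more than $n^{-4}$ apart in the semimetric $\|((h-\nu)1_{[-W,W]})*\lambda\|_1$. Consider every $\nu\in\mathcal M$, every set $I$ of at most $N\ell^2$ odd indices, and all numbers $z_k\in n^{-6}\mathbb Z\cap[-1,1]$, $k\in I$. For odd $k$ set
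$$Y_k^*=Y_k+U_k\quad(k\notin I),\qquad Y_k^*=z_k+\epsilon^*_{\nu,k}+U_k\quad(k\in I).$$
Here the $\epsilon^*_{\nu,k}$ are independent draws from $\nu$ conditioned on $\{|y|>W\}$, and are zero if that set is $\nu$-null. Let $g$ be the point nearest to $\Phi_{\nu,2}(Y^*)$ in a fixed finite $s$-net of $(\Sigma(1),\|\cdot\|_\infty)$. The list consists of all pairs $(\nu,g)$ obtained in this way.

**Step 2: tests.** Let $H^2(p,p')=1-\int\sqrt{pp'}$, and define
$$d_\sigma(\mu,\nu;z)=\inf_{\pi,\pi'}H\big((\mu*\pi)(\cdot-z),\ \nu*\pi'\big),$$
where $\pi,\pi'$ range over probability measures on $[-\sigma,\sigma]$. Call two candidates *distant* if
$$\sum_{k\text{ even}}d^2_{6r}(\nu,\nu';g_k-g'_k)\ge N\ell^4 .$$
Each distant pair is compared by a minimax test, specified in Appendix A.3, based on $Y_k+U_k$ for even $k$. Keep the candidates that win all their comparisons. This is selection by testing in the manner of Le Cam (1986) and Birgé (2006).

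**Step 3: local medians.** Among the remaining candidates, choose one for which
$$|\operatorname{median}\{Y_k-g_k:k\in I\}|\le5r+\ell|I|^{-1/2}\tag{2.1}$$
on every interval $I$ of at least $\ell^3$ indices. Set $\hat f=g$, or $\hat f=0$ if there is none.

**Remark 2.1.** The procedure uses $\alpha$ and the noise class, but not $\delta$. It establishes a rate and is not a practical algorithm. Its randomization can be removed by averaging. For $\delta=1$, Steps 2 and 3 are replaced by those of Appendix A.4.

## 3. Theoretical Properties

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the fixed parameters below.

**Assumption on the noise distribution**

(A) The density $h$ has median zero, $h\ge c_0$ on $[-c_0,c_0]$, and $\int|y|^\gamma h(y)\,dy\le C_0$.

This is implied by Assumption (A3) of AGP with moment exponent $\gamma$. For the lower bounds we take $c_0$ small enough and $C_0$ large enough, depending on $\gamma$.

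**Assumption on the design**

(B$_\delta$) For all $k$, $\ 1/(4n)\le x_{k+1}-x_k\le4n^{-\delta}$, where $0\le\delta\le1$.

The lower bound on the spacings gives
$$\|v\|_\infty\le Ls/8\quad\Longrightarrow\quad v\in\Sigma(L).\tag{3.1}$$
Our object is
$$\mathcal R_n=\sup_{x}\ \inf_{\hat f}\ \sup_{h\in\mathcal N(x)}\ \sup_{f\in\Sigma(1)}\mathbb E_{f,h}\|\hat f-f\|_n^2,$$
where $x$ ranges over the designs that satisfy (B$_\delta$) and have $\mathcal N(x)\neq\emptyset$.

**Theorem 3.1.** *Let $0<\alpha\le1$, $\gamma>0$ and $0\le\delta<1$. Put $\theta=\gamma(1-\alpha)/(1+\gamma)$,*
$$e'=\max\Big\{\frac{2\alpha}{2\alpha+1},\ \theta,\ \frac23(\theta+\alpha\delta)\Big\},\qquad e=\min(2\alpha,e').$$
*Then $\ell^{-C}n^{-e}\le\mathcal R_n\le\ell^{C}n^{-e}$.*

**Theorem 3.2.** *Let $0<\alpha<1$, $\gamma>0$ and $\delta=1$. Then the same bounds hold with $e=\min(2\alpha,1)$. The lower bound holds on the equispaced design.*

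**Remark 3.1.** Comparing the exponents gives the following.

1. If $\alpha\ge1/2$ and $\delta<1$, the exponent $2\alpha/(2\alpha+1)$ can be improved over the removable noises if and only if $\theta+\alpha\delta>3\alpha/(2\alpha+1)$.
2. If $1/2\le\alpha<1$, it can be improved for some $\delta<1$ if and only if $\gamma>2\alpha$. In particular it cannot when $\gamma\le1$, the range relevant to Cauchy tails.
3. If $\alpha\le\gamma/(3\gamma+2)$, then $e=2\alpha$ for all $\delta$. For every other $\alpha<1$, the exponent jumps at $\delta=1$.

Some values of $e$ are shown below.

| $(\alpha,\gamma)$ | local medians | $\delta=0$ | $\delta=3/4$ | $\delta\uparrow1$ | $\delta=1$ |
|---|---|---|---|---|---|
| $(0.25,4)$ | 0.333 | 0.5 | 0.5 | 0.5 | 0.5 |
| $(0.4,4)$ | 0.444 | 0.48 | 0.52 | 0.587 | 0.8 |
| $(0.75,1)$ | 0.6 | 0.6 | 0.6 | 0.6 | 1 |

**Remark 3.2.** The least favorable densities depend on $n$. They are infinitely differentiable and satisfy (A3) of AGP with constants free of $n$. The designs of Section 4.2 satisfy the bin-diameter bound in their Condition (B), with the same $\delta$ and a growing bin size. We do not treat $\alpha>1$, and we have not optimized the logarithms.

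The upper bounds rest on three facts, all under (A) and (B$_\delta$).

**Proposition 3.1.** *The list has at most $\exp(CN\ell^3)$ members. If $h\in\mathcal N(x)$ and $f\in\Sigma(1)$ then, with probability at least $1-C/n$, it contains a pair $(\nu^*,g^*)$ with*
$$\|g^*-f\|_\infty\le5r,\qquad \mathrm{TV}(\nu^**\lambda,h*\lambda)\le(C_0+1)n^{-\theta}.$$

For $\nu\in\mathcal N(x)$ write $d_\nu(z)=d_{\Lambda s/16}(\nu,\nu;z)$.

**Lemma 3.1.** *Let $\nu\in\mathcal N(x)$. If $g\in\Sigma(\Lambda/2)$ and $\|g\|_\infty\ge3\Lambda r$, then*
$$\prod_{k\text{ odd}}(1-d_\nu^2(g_k))\le2n^{-1/2},\qquad\text{and hence}\qquad\sum_{k\text{ odd}}d_\nu^2(g_k)\ge\frac12 .\tag{3.2}$$
*Moreover, there is $w_\nu\in(0,3\Lambda r]$ with $d_\nu^2(w_\nu)\ge c\ell^{-2/\alpha}$.*

The next lemma is the main step. A wrong noise law can absorb a constant error in the signal, but each sufficiently large change of that error has a price. Write $\operatorname{osc}_ID=\max_ID-\min_ID$.

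**Lemma 3.2.** *Let $\nu\in\mathcal N(x)$, let $\nu'$ be any density, and let $D\in\Sigma(2)$. If $I$ is an interval of indices with $\operatorname{osc}_ID\ge u_0:=10\Lambda\ell^2n^{-\alpha\delta}$, then*
$$\sum_{k\in I,\ k\text{ even}}d_{6r}^2(\nu,\nu';D_k)\ge c\ell^{-2/\alpha}.$$

## 4. Least Favorable Examples

### 4.1. The noise

Let $\varphi$ be the density proportional to $\exp(-1/(1-y^2))$ on $(-1,1)$. Its square root is Lipschitz. Let $p_M$ be the law on $\mathbb Z$ proportional to $\varphi(i/M)$. Fix a large constant $A$ and an integer $m$ with $n^\theta\ell^A\le m\le n$, and put
$$P=10\Lambda r,\qquad\kappa=\ell^2/m,\qquad N_2=\kappa^{-1/\gamma}/P .$$
Since $\theta(1+1/\gamma)=1-\alpha$, for large $A$ we have
$$n\kappa/N_2=nP\kappa^{1+1/\gamma}\le\ell^{-4}.\tag{4.1}$$

A *key* is a vector $\beta=(\beta_i)_{|i|<N_2}$ of zeros and ones. Let $a_1=\gamma+20$ and $a_2=2a_1+2\kappa^{-1/\gamma}$. Take independently $\xi\sim\varphi$, $Z_1\sim p_{1/P}$, $Z_2\sim p_{N_2}$, and a fair sign. Let $h_\beta$ be the density of
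$$\epsilon=\begin{cases}\xi&\text{with probability }3/4\quad(\text{type }0),\\ \pm a_1+PZ_1+n^{-2}\xi&\text{with probability }1/4-\kappa\quad(\text{type }1),\\ \pm a_2+P(2Z_2+\beta_{Z_2})+n^{-2}\xi&\text{with probability }\kappa\quad(\text{type }2).\end{cases}$$
This density has median zero, equals $3\varphi/4$ on $[-\gamma-18,\gamma+18]$, and has a bounded moment of order $\gamma$.

Let $S_\beta=\{2i+\beta_i:|i|<N_2\}$. Call $\beta$ *good* if $\mathbb P(2Z_2+\beta_{Z_2}+j\in S_\beta)\le3/4$ for every integer $j\neq0$.

**Lemma 4.1.** *At least half of the keys are good. Suppose the design consists of batches of at least $m$ consecutive points, with spacings at most $1/n$ inside each batch. Then $h_\beta$ is removable for every good $\beta$.*

### 4.2. The design and the signals

Suppose $\delta<1$ and $e'<2\alpha$. Put
$$R_0=n^{-e'/2}\ell^{-A},\qquad m=\lceil\max(n^\theta\ell^A,\ P/R_0^3)\rceil .$$
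Let $u$ be the smallest multiple of $2P$ that is at least $mR_0^3$, so that $u\le3mR_0^3$.

Since $\theta\le e'<2\alpha$, we have $mR_0^2\le2\ell^{-A}$, and hence $mu^2\le1/\ell$. Let $K=2^J$ be the largest power of two with $mK^3u^2\le1/\ell$, and put $R=Ku$. For large $A$,
$$R\asymp R_0\ell^{-1/3},\qquad mKR^2\asymp1/\ell,\qquad u\le\ell^{-2}n^{-\alpha\delta},\qquad R\le\ell^{-2}(mK/n)^\alpha .\tag{4.2}$$
The third relation uses $e'\ge\frac23(\theta+\alpha\delta)$ and $\delta<1$. The fourth uses $e'\ge2\alpha/(2\alpha+1)$.

The design has $B=\lfloor n/m\rfloor$ batches of $m$ points, the last of which also takes the remainder. The spacing is $1/(4n)$ inside batches and $\min(n^{-\delta},m/(4n))$ between them. This design fits in $[0,1]$ and satisfies (B$_\delta$).

Form $T=\lfloor B/(4K)\rfloor$ consecutive groups of $4K$ batches. Since $e'<1$, the number $T\asymp n\ell R^2$ grows polynomially. For $\omega\in\{0,1\}^T$, put $G^\omega_b=10\omega_t\min(i,4K-i,K)$ if batch $b$ is the $i$th of group $t$. Put $G_b^\omega=0$ on the remaining batches.

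The signal on batch $b$ is the constant
$$u\,(G^\omega_b+\lfloor X_b\rfloor),\qquad X_b=\sum_{j=0}^J\sum_{i\in\mathbb Z}V_{ji}\,(2^j-|b-i2^j|)_+,\tag{4.3}$$
where the $V_{ji}$ are independent and uniform on $[0,1]$. Note that $0\le X_b<2K$ and $|X_{b+1}-X_b|\le J+1$.

These signals belong to $\Sigma(1)$. They are bounded by $12R$. By (4.2), their values on batches $j$ apart differ by at most
$$C\ell u\min(j,K)\le C\ell R(j/K)^\alpha\le C\ell^{-1}(jm/n)^\alpha .$$
This suffices for $j\ge2$, when the distance is at least $jm/(8n)$. For $j=1$, use also $C\ell u\le n^{-\alpha\delta}$.

The random term $X$ prevents outliers in different batches from being aligned. This is expressed by a discrete version of the local nondeterminism argument of Berman (1973).

**Lemma 4.2.** *For any integers $y_1,\dots,y_B$,*
$$\mathbb E\Big(1+\frac1{48\ell}\Big)^{\#\{b:\ \lfloor X_b\rfloor=y_b\}}\le2e^{B/(K\ell)}.$$

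**Proposition 4.1.** *On this design, every estimator has risk at least $R^2/8$ for some good key and some signal of the form (4.3).*

## Appendix

### A.1. Proof of Proposition 3.1

We have $\|\lambda^{(j)}\|_1\le a^{-j}$ for $j\le q$. Cut $[-W,W]$ into $\lceil2W/a\rceil$ equal cells, and expand $z\mapsto\lambda(\cdot-z)$ to order $q-1$ about the center of each cell. The remainder has $L_1$ norm at most $2^{-q}\le n^{-6}$.

Thus every $(h1_{[-W,W]})*\lambda$ is within $n^{-6}$ of the ball of radius 2 in a fixed subspace of $L_1$, of dimension at most $CqW/a\le CN\ell^2$. A volume argument gives $\log|\mathcal M|\le CN\ell^3$. There are at most $\exp(CN\ell^3)$ choices of $(I,z)$, which proves the first claim.

Take $\nu^*\in\mathcal M$ within $n^{-4}$ of $h$. The masses of $h$ and $\nu^*$ outside $[-W,W]$ are at most $C_0n^{-\theta}$ and differ by at most $n^{-4}$. This gives the total variation bound.

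Let $I$ be the set of odd $k$ with $|\epsilon_k|>W$, and let $z_k$ be $f_k$ rounded to the grid. By Chernoff's bound, $|I|\le N\ell^2$ with probability at least $1-1/n$. For this choice the $Y_k^*$ are independent. The density of $Y_k^*$ is within $2n^{-4}+n^{-6}/a\le3n^{-4}$ of $(\nu^**\lambda)(\cdot-f_k)$ in $L_1$.

The product of the latter densities is the law of data with noise $\nu^*$ and the random signal $f+U$, which lies in $\Sigma(2)$ by (3.1). Hence $\|\Phi_{\nu^*,2}(Y^*)-f\|_\infty\le2r+s/8$ with probability at least $1-2/n$. The nearest point of the net is then within $5r$ of $f$. ∎

### A.2. Proofs of Lemma 3.1 and Lemma 3.2

*Proof of Lemma 3.1.* Let $v,v'$ be random vectors with independent coordinates in $[-\Lambda s/16,\Lambda s/16]$. By (3.1), both $g+v$ and $v'$ lie in $\Sigma(\Lambda)$. At a coordinate where $|g_k|\ge3\Lambda r$, their ranges are more than $2\Lambda r$ apart.

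So $\Phi_{\nu,\Lambda}$ gives a test between the two resulting product laws, with both errors at most $1/n$. By Cauchy–Schwarz, their Hellinger affinity is at most $2n^{-1/2}$. Optimizing over the laws of the coordinates gives the first inequality in (3.2). The second follows from $\prod(1-t_k)\ge1-\sum t_k$.

Finally apply (3.2) to $g(x)=(3\Lambda r-\frac\Lambda2|x-x_1|^\alpha)_+$. This function is nonzero at no more than $C\ell^{2/\alpha}$ design points, which yields $w_\nu$. ∎

*Proof of Lemma 3.2.* We first note that
$$d_{2\sigma}(\nu,\nu;z-z')\le d_\sigma(\nu,\nu';z)+d_\sigma(\nu,\nu';z').$$
Indeed, take pairs $(\pi_1,\pi_1')$ and $(\pi_2,\pi_2')$ in the two infima on the right. Convolve the first two densities with $\pi_2'$ and the other two with $\pi_1'$. This does not increase $H$, and the triangle inequality applies through the common density $\nu'*\pi_1'*\pi_2'$.

Put $E_k=d_{6r}^2(\nu,\nu';D_k)$. Since $12r\le\Lambda s/32$, it follows that
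$$d_\nu^2(w)\le2E_j+2E_k\qquad\text{whenever }|w-(D_j-D_k)|\le\Lambda s/32.\tag{A.1}$$

Call an interval of indices *gentle* if the oscillation $v$ of $D$ on it is at least $10\Lambda r$, and all its spacings satisfy $(x_{k+1}-x_k)^\alpha\le40v/\Lambda$. By (B$_\delta$), the given interval is gentle. Replace it by a gentle subinterval that is minimal under inclusion, and let $v$ be the oscillation there.

By minimality, the extreme values of $D$ occur at the two ends, say with the minimum on the left. Consecutive values of $D$ differ by at most $80v/\Lambda\le v/100$.

*Case 1: $v\le100\Lambda r$.* Values of $D$ at consecutive even indices differ by $O(r)=o(\Lambda s)$. So there are even $j,k$ in the interval with $|w_\nu-(D_j-D_k)|\le\Lambda s/32$. Now (A.1) and Lemma 3.1 give the result.

*Case 2: $v>100\Lambda r$.* A proper subinterval with oscillation at least $v/10$ is not gentle. It therefore contains a spacing with $(x_{k+1}-x_k)^\alpha>4v/\Lambda$, which we call wide.

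Starting from the left end, stop twice in succession when $D$ has first risen by $v/10$. Each of these two stretches contains a wide spacing, and on both $D$ stays within $v/4$ of its minimum. So there is a nonempty interval $I_1$, with a wide spacing on each side, on which $D$ is within $v/4$ of its minimum. Starting from the right end gives such an interval $I_2$, on which $D$ is within $v/4$ of its maximum.

For $0\le w\le v$, the vectors $w1_{I_i}$ belong to $\Sigma(\Lambda/2)$. Neither $I_i$ is a single index. Otherwise, for $w=3\Lambda r$, the product in (3.2) would be at least $c_0^2$ by (A). Hence $I_i$ has $n_i\ge1$ even indices and at most $2n_i$ odd ones.

Let $k_i$ minimize $E_k$ over the even indices of $I_i$, and put $w=D_{k_2}-D_{k_1}\in[v/2,v]$. Apply (3.2) to $w1_{I_i}$ for the $i$ with the smaller $n_i$, and then use (A.1):
$$\tfrac12\le2\min(n_1,n_2)\,d_\nu^2(w)\le4(n_1E_{k_1}+n_2E_{k_2})\le4\sum_{k\in I,\ k\text{ even}}E_k .\qquad∎$$

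### A.3. Proof of the upper bound in Theorem 3.1

We use the following result of Le Cam (1986, Section 16.4). Let $\mathcal P_k,\mathcal P_k'$ be convex sets of densities at Hellinger distance $d_k$. Then some test between the families $\{\otimes p_k:p_k\in\mathcal P_k\}$ and $\{\otimes p_k':p_k'\in\mathcal P_k'\}$ has both errors at most $\exp(-\sum d_k^2)$.

Condition on Step 1, and suppose the list contains $(\nu^*,g^*)$. For a candidate $(\nu,g)$, let $\mathcal P_k$ be the convex set of densities within total variation $(C_0+1)n^{-\theta}$ of some $(\nu*\pi)(\cdot-g_k)$, with $\pi$ supported on $[-6r,6r]$. Step 2 uses Le Cam's tests between these sets.

The set attached to $(\nu^*,g^*)$ contains the density of $Y_k+U_k$. Since $H^2\le\mathrm{TV}$, the test for a distant pair has errors at most $\exp(-N\ell^4/2+CN)$. By a union bound, $(\nu^*,g^*)$ survives Step 2 with probability at least $1-1/n$.

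By (A) and Hoeffding's inequality, $\mathbb P(|\operatorname{median}_I\epsilon|>y)\le2\exp(-2c_0^2y^2|I|)$ for $y\le c_0$. So, outside an event of total probability $C/n$, the pair $(\nu^*,g^*)$ also satisfies (2.1). The exceptional event contributes $O(1/n)$ to the risk.

Let $(\hat\nu,\hat f)$ be the selected pair and put $D=g^*-\hat f\in\Sigma(2)$. Two survivors cannot be distant, so
$$\sum_{k\text{ even}}d_{6r}^2(\nu^*,\hat\nu;D_k)<N\ell^4.\tag{A.2}$$
Both pairs satisfy (2.1). Hence $\max_I|D|\le\operatorname{osc}_ID+10r+2\ell^{3/2}|I|^{-1/2}$ on every interval $I$; this is trivial when $|I|<\ell^3$. Consequently, if the indices can be partitioned into $t$ intervals, each with oscillation at most $y$, then
$$\|D\|_n^2\le C(y^2+r^2+t\ell^3/n).\tag{A.3}$$
We derive three bounds.

(i) Cut $[0,1]$ into $t=\lceil n^{1/(2\alpha+1)}\rceil$ equal parts. Then (A.3) gives $\|D\|_n^2\le\ell^Cn^{-2\alpha/(2\alpha+1)}$.

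(ii) Comparing the masses of a half-line with endpoint $z/2$, (A) gives $d_{6r}(\nu^*,\hat\nu;z)\ge c(|z|-12r)$ for $|z|\le2$. Also $\sum(D_{k+1}-D_k)^2\le4\max(1,ns^2)$, which takes care of the odd indices. So (A.2) gives $\|D\|_n^2\le\ell^C(s^2+n^{-\theta})$.

(iii) Suppose $\theta\le2\alpha\delta$; otherwise $\theta>\frac23(\theta+\alpha\delta)$ and nothing more is needed. By (A.2) and Lemma 3.2, there are at most $N\ell^C$ disjoint intervals with oscillation at least $u_0$.

Partition the indices greedily into maximal intervals with oscillation less than $u_0$. Each one but the last, extended by one index, has oscillation at least $u_0$, and alternate extensions are disjoint. So the partition has at most $N\ell^C$ members.

Consecutive values of $D$ differ by at most $u_0$. Merging the intervals $j$ at a time, we can therefore use (A.3) with $y=2ju_0$ and $t\le1+N\ell^C/j$. The choice $j=\lceil n^{(2\alpha\delta-\theta)/3}\rceil$ gives $\|D\|_n^2\le\ell^C(s^2+n^{-2(\theta+\alpha\delta)/3})$.

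Since $\|g^*-f\|_\infty\le5r$, the best of these bounds gives the risk $\ell^Cn^{-e}$. ∎

### A.4. Proof of the upper bound in Theorem 3.2

Let $\eta=c\ell^{-2/\alpha}$ with $c$ small, and let $U$ be uniform on $[-\Lambda s/16,\Lambda s/16]$. Use Lemma 3.1 and $\mathrm{TV}\ge H^2$. For each $\nu\in\mathcal M$ there is a Borel set $S$ such that $\psi_\nu(y)=\mathbb P(y+U\in S)$ satisfies
$$\int\{\psi_\nu(y+w_\nu)-\psi_\nu(y)\}\,\nu(y)\,dy\ge10\eta.$$
The function $\psi_\nu$ takes values in $[0,1]$ and has Lipschitz constant $8/(\Lambda s)$.

Select the candidate that maximizes the average of $\psi_\nu(Y_k-g_k+w_\nu)-\psi_\nu(Y_k-g_k)$ over $k\equiv0\pmod4$. Conditionally on Step 1, the mean of this average for $(\nu^*,g^*)$ is at least $10\eta-C(n^{-\theta}+\ell^2/\Lambda)$. By Hoeffding's inequality, with probability at least $1-1/n$ all the averages are within $C(N\ell^3/n)^{1/2}$ of their means.

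Since $\theta>0$, these errors are $o(\eta)$. Write $(\psi,w)$ for the selected function and shift, and put $F(z)=\int\psi(y+z)h(y)\,dy$. Then
$$F(z_0+w)-F(z_0)\ge9\eta\qquad\text{for some }|z_0|\le2.$$

Cut the indices $k\equiv2\pmod4$, which have not been used, into windows of between $n_0$ and $2n_0$ consecutive members, where $n_0=\lceil\ell^2/\eta^2\rceil$. Cover $[x_1,x_n]$ by corresponding cells of length at most $Cn_0/n$. On a cell, any member of $\Sigma(1)$ varies by at most $Cs\ell^{2\alpha+4}=o(\eta\Lambda s)$.

Apply Hoeffding's inequality to the window averages of $\psi(\epsilon_k+z)$, for $z$ in a grid of mesh $n^{-2}$ in $[-6,6]$. With probability at least $1-1/n$, the following then holds for all windows, all $g\in\Sigma(1)$ and all $|z|\le3$. The window average of $\psi(Y_k-g_k+z)$ is within $\eta$ of $F(f(x)-g(x)+z)$ for every $x$ in the cell.

Let $\hat f$ be a measurable choice of $g\in\Sigma(1)$ with two properties, or zero if there is none.

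1. The median of all the $Y_k-g_k$ is at most $\ell/\sqrt n$ in absolute value.
2. For some $|z|\le2$ and some $t$, all window averages of $\psi(Y_k-g_k+z)$ are at most $t-2\eta$, and all those of $\psi(Y_k-g_k+z+w)$ are at least $t+2\eta$.

With probability at least $1-C/n$, the function $f$ qualifies, with $z=z_0$ and $t=F(z_0)+4\eta$. For $D=f-\hat f$ and all $x,x'\in[x_1,x_n]$, we then have
$$F(D(x)+z)\le t-\eta<t+\eta\le F(D(x')+z+w),$$
where $z,t$ are the values belonging to $\hat f$. Thus $D(x)-D(x')$ never equals $w$. By continuity, the oscillation of $D$ is less than $w\le3\Lambda r$. The first property now gives $\|D\|_\infty\le3\Lambda r+2\ell/\sqrt n$. ∎

### A.5. Proofs of Lemma 4.1 and Lemma 4.2

*Proof of Lemma 4.1.* Let $\beta$ be uniformly random and fix $j\ne0$. The point $2i+\beta_i+j$ can belong to $S_\beta$ only if it lies in a pair $\{2i',2i'+1\}$ with $i'\neq i$. It then belongs with conditional probability at most $1/2$.

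So $\sum_ip_{N_2}(i)1\{2i+\beta_i+j\in S_\beta\}$ has mean at most $1/2$. Changing one bit alters it by at most $C/N_2$. By the bounded differences inequality, it exceeds $3/4$ with probability at most $e^{-cN_2}$. Only $|j|\le4N_2+2$ matters, and $N_2\to\infty$. This proves the first claim.

Now let $\beta$ be good and $f\in\Sigma(L)$ with $1\le L\le\Lambda$. We use odd indices only. With probability $1-O(n^{-2})$, type 0 is in the majority among any $\lceil\ell^2\rceil$ consecutive ones, and type 1 occurs among any $C\ell$ consecutive ones. Local medians within a batch then locate $f$ to within 2. This identifies the type of every observation, and its sign for types 1 and 2.

An observation of type 1 gives $f_k$ modulo $P$, to within $n^{-2}$. Over $C\ell$ consecutive points of a batch, $f$ varies by at most $Lr/10\le P/100$. Unwrap the successive values, as in Itoh (1982), and fill in the other indices by nearest neighbors. On each batch this gives $\tilde f$ with $|\tilde f_k+jP-f_k|\le Lr/5$ for a single unknown integer $j$.

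Each observation of type 2 in the batch now reveals the integer $2Z_2+\beta_{Z_2}+j$. Choose $j'$ such that all these integers lie in $S_\beta+j'$. A fixed $j'\ne j$ passes with probability at most $(1-\kappa/4)^{m/2-1}\le e^{-\ell^2/10}$. Any one observation of type 2 excludes all $|j'-j|>4N_2+2$. As $N_2$ is at most polynomial in $n$, a union bound completes the proof. ∎

*Proof of Lemma 4.2.* Let $0=b_0<b_1<\dots<b_k\le B$ and $d=b_k-b_{k-1}$. Take the largest $j\le J$ with $2^{j+1}\le d$, or $j=0$ if $d=1$.

In (4.3), the level-$j$ tent nearest to $b_k$ is at least $2^{j-1}$ at $b_k$ and vanishes at $b_1,\dots,b_{k-1}$. Given all other coefficients, the event $\lfloor X_{b_k}\rfloor=y_{b_k}$ therefore has probability at most $2^{1-j}\le8/\min(d,K)$.

Expand the power as a sum over subsets, iterate this bound, and use $1\le e^{(B-b_k)/(K\ell)}$. The expectation is at most
$$e^{B/(K\ell)}\sum_{k\ge0}\Big(\frac1{6\ell}\sum_{d\ge1}\frac{e^{-d/(K\ell)}}{\min(d,K)}\Big)^k .$$
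The inner sum is at most $1+\log K+\ell\le3\ell$. ∎

### A.6. Proof of Proposition 4.1 and of the lower bounds

Write $f_k=2Pj_k$, where $j_k$ is an integer. We may reveal the type of each error. The data can then be generated, without knowing $f$ or $\beta$, from the following observations:

- $\xi+f_k$ for type 0;
- $Z_1+2j_k$ for type 1;
- the pair $(Z_2+j_k,\beta_{Z_2})$ for type 2.

It suffices to prove the bound in this experiment.

*A reference law.* Put $\bar\varphi=\varphi+R^21_{[-2,2]}$. Let $Q$ make the observations i.i.d. with the same type probabilities. Given the type, their laws are $q_0(y)\propto\bar\varphi(y)$, $q_1(i)\propto\bar\varphi(iP)$, and $q_2(i)\propto\bar\varphi(i/N_2)$ with an independent fair bit.

On the scale of $\varphi$, all shifts are at most $12R$. Since $\sqrt\varphi$ is Lipschitz, for $|z|\le12R$,
$$\varphi(\cdot-z)\le C\bar\varphi,\qquad(\varphi(\cdot-z)-\bar\varphi)^2\le CR^2\bar\varphi .$$
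The normalizing constants of $\varphi$ and $\bar\varphi$ have ratio $1+O(R^2)$. So the shifted laws of $\xi$, $Z_1$ and $Z_2$ are bounded by $C$ times their reference laws, and have $\chi^2$-divergence at most $CR^2$ from them.

*The second moment.* Let $\mathcal L_\omega$ be the likelihood ratio with respect to $Q$, averaged over $X$ and a uniformly random key. Take two independent copies $(X,\beta)$ and $(X',\beta')$, and put $\zeta=2\beta-1$, $\zeta'=2\beta'-1$. For observation $k$, the inner product of the two likelihood ratios is nonnegative and at most
$$1+CR^2+\kappa\sum_i\frac{p_{N_2}(i-j_k)\,p_{N_2}(i-j_k')}{q_2(i)}\,\zeta_{i-j_k}\zeta'_{i-j_k'}.$$
The product over $k$ is therefore at most $\exp(CnR^2+\zeta^\top M\zeta')$. Here $M$ depends only on $(X,X')$ and $\omega$, and
$$0\le M_{ii'}\le C\kappa m\,n_{i'-i}/N_2,$$
where $n_d$ is the number of batches on which $j_k-j_k'=d$.

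We have $\sum_dn_d=B$ and $\kappa m=\ell^2$. By (4.1), the row and column sums of $M$ are at most $C\ell^{-4}$, so $\|M\|_{\rm op}\le1/2$. Also
$$\|M\|_F^2\le C\frac{(\kappa m)^2}{N_2}\sum_dn_d^2\le C\ell^{-2}\max_dn_d .$$
Using $\cosh y\le e^{y^2/2}$ twice, we may replace $\zeta,\zeta'$ by standard Gaussian vectors. With $\sigma_i$ the singular values of $M$, this gives
$$\mathbb E_{\zeta,\zeta'}\exp(\zeta^\top M\zeta')\le\prod_i(1-\sigma_i^2)^{-1/2}\le\exp\|M\|_F^2 .$$
Only $O(K)$ values of $d$ can occur. For each of them apply Lemma 4.2, conditionally on $X'$. With (4.2), we obtain
$$\mathbb E_Q\mathcal L_\omega^2\le CK\exp\{CnR^2+B/(K\ell)\}\le\exp(CT/\ell).\tag{A.4}$$
Conditioning on a good key multiplies $\mathcal L_\omega$ by at most 2.

*Conclusion.* By the Varshamov–Gilbert bound (Tsybakov (2009, Lemma 2.9)), there are at least $2^{T/8}$ vectors $\omega$ at mutual Hamming distance at least $T/8$. If $\omega_t\ne\omega_t'$, the corresponding signals differ by at least $8R$ on at least half of group $t$, whatever $X$ and $X'$ are. So the sets of signals attached to these vectors are at least $R$ apart in $\|\cdot\|_n$.

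The events that an estimator lies at distance less than $R/2$ from these sets are disjoint. One of them has $Q$-probability at most $2^{-T/8}$. By Cauchy–Schwarz and (A.4), its probability under the corresponding mixture over $X$ and good keys tends to zero. This proves Proposition 4.1. Since $R^2\ge\ell^{-C}n^{-e'}$, it also proves the lower bound of Theorem 3.1 when $e'<2\alpha$.

*The remaining cases.* Take $x_k=k/n$, $m=\lceil n^\theta\ell^A\rceil$, and a good key. Then $h_\beta\in\mathcal N(x)$ by Lemma 4.1.

All vectors in $\{0,s/8\}^n$ belong to $\Sigma(1)$ by (3.1). By (A), the two possible laws of each observation have overlap at least $c_0^2$. The Bayes risk under the uniform prior is thus at least $cs^2$. This covers $e'\ge2\alpha$ in Theorem 3.1, and $\alpha\le1/2$ in Theorem 3.2.

Finally, let $z=c/\sqrt n$, and obtain $h'$ from $h_\beta$ by translating the components of types 1 and 2 by $-z$. This density satisfies (A), and it is removable by the same proof. The models $(f,h)=(0,h_\beta)$ and $(z,h')$ differ only by a shift of the type 0 component. Their squared Hellinger distance is at most $Cz^2$ per observation. For small $c$, the two-point bound gives a risk of at least order $1/n$, which completes the proof of Theorem 3.2. ∎

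## References

Antoniadis, A., Gijbels, I. and Poggi, J.-M. (2009). Smoothing non-equispaced heavy noisy data with wavelets. *Statist. Sinica* **19**, 1371-1387.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425-517.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* **23**, 69-94.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273-325.

Brown, L. D., Cai, T. and Zhou, H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* **36**, 2055-2084.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

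Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15**, 614-633.

Itoh, K. (1982). Analysis of the phase unwrapping algorithm. *Appl. Optics* **21**, 2470.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42**, 1970-2002.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**, 267-284.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
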